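# Counting the Layers of the Onion: Tight Round Bounds for Oblivious Shuffling by Onion Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

The trusted shuffler of the shuffle model can be replaced by onion routing among the users. Gordon, Katz, Liang, and Xu showed that $O(\log(1/\delta))$ hops give a *differentially oblivious* shuffle. They assume ideal encryption and a static, semi-honest adversary that controls the server and a constant fraction $\tau$ of the $n$ users, but cannot watch links between honest users.

In the same model we find the optimal number of hops, up to a factor $1+o(1)$ as $n\to\infty$ and $\delta\to0$. The optimum is over all ways of routing one onion per user with at most $L$ ciphertexts sent by any user, where $C\log(n/\delta)\le L\le n^{o(1)}$. A *fully* oblivious shuffle takes $\log_{1/\tau}(n/\delta)$ hops. For a differentially oblivious shuffle, with public coins allowed, we give an explicit formula in $\log(1/\delta)$ and $\log_L n$. No $\epsilon=o(\log n)$ improves it.

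Our upper bounds also give concrete savings. With a million users, a third of them corrupted, 93 rounds give full obliviousness with error $2^{-41}$. The earlier analysis used 171 rounds for $(0,2^{-41})$-differential obliviousness.

## 1 Introduction

In the shuffle model of differential privacy, a trusted party strips the senders' identities from their messages before a server reads them. Gordon, Katz, Liang, and Xu [8] proposed that the users do this themselves. Each user sends a nested encryption of its message through $\ell$ randomly chosen users. They prove that this protocol is differentially oblivious, meaning that exchanging two honest inputs changes the adversary's view very little. That property suffices for privacy amplification [8, 13].

The number of hops governs the cost: latency is linear in $\ell$ and communication is quadratic. With a third of the users corrupted, the error bound of [8] decays like $0.85^\ell$. The obvious attack, hoping for an entirely corrupted route, succeeds with probability only about $3^{-\ell}$.

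This gap leaves open what the relaxed definition is worth. How many hops does the best choice of routes need, and how many of them are saved by settling for differential obliviousness?

**Our contributions.** We answer both questions in the model of [8]. Let $p=1-\tau$, and for $0<z\le1$ define
$$\lambda(z)=\frac{\tau+\sqrt{\tau^2+4p\tau z}}{2},\qquad \lambda=\lambda(1),\qquad H(\sigma,k)=\inf_{0<z\le1}\frac{\sigma+k\ln(1/z)}{\ln(1/\lambda(z))}.$$
Suppose each user may send $L$ ciphertexts, with $C\ln(n/\delta)\le L\le n^{o(1)}$, and routes may use public coins. Up to a factor $1+o(1)$, the optimal number of hops is (Theorem 4.1):

- $H(\ln(1/\delta),\log_L n)$ for $(\epsilon,\delta)$-differential obliviousness, for every $0\le\epsilon=o(\log n)$;
- $\log_{1/\tau}(n/\delta)$ for full obliviousness with error $\delta$.

The lower bounds cover routes that are correlated, non-uniform, or revisit users. Three consequences follow.

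First, the error of the protocol of [8] is at most $(\lambda+o(1))^\ell$, with $\epsilon=0$. This replaces their base $0.85$ by $2/3$ when $\tau=1/3$, and $0.95$ by about $0.81$ when $\tau=1/2$. Their protocol is asymptotically optimal as long as $\ln(1/\delta)$ is below an explicit constant times $\log_L n$.

Second, once $\delta\le n^{-\Omega(1)}$, the optimal base is $\tau$. It is reached by having each user do almost all of its relaying in one round.

Third, for $\delta=n^{-a}$ differential obliviousness saves a fraction $1/(a+1)$ of the hops. For negligible $\delta$ it saves nothing to first order.

The analysis of [8] for $\epsilon=0$ waits until both exchanged onions cross hidden links in the same round. We use the other onions as well. The difficulty is that the adversary may know every other input, so those onions are labeled. We observe that the first hop erases a constant fraction of the labels. This reduces the problem to locating a single onion, which we control with a moment of order slightly above one.

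### 1.1 Related Work

**Differentially oblivious shuffling.** The closest work is [8], which also has a sharper analysis for $\epsilon\ge2\ln(1/p)$ but no lower bound. A hybrid argument turns its $\epsilon=0$ bound into full obliviousness with $O(\log(n/\delta))$ hops, so what is new here is the optimal constant.

Balle, Bell, and Gascón [3] give concretely cheaper shuffles based on zero-knowledge proofs. Some of their clients handle $\sqrt n$ or more ciphertexts, so those protocols lie outside our class.

**Onion routing and mix networks.** Logarithmic and polylogarithmic bounds on the number of hops are known in several models [12, 4, 6, 1, 11]. Unobserved links appear already in Berman, Fiat, and Ta-Shma [4]. Arranging relays in layers is standard.

Goodrich and Mitzenmacher [7] track the adversary's posterior for one message through its second moment. Ingo, Druschel, and Garg [10] compute that moment exactly for layered networks. At high load they obtain an $(\epsilon,\delta)$ guarantee for a single message after about $\log_{1/\tau}(n/(\epsilon^2\delta))$ layers. We borrow the averaging of posteriors from this line of work. Several of these papers let the adversary watch all links, which our upper bounds do not.

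**Lower bounds.** Following all routes a message might have taken is the idea behind the anonymity trilemma of Das et al. [5]. Our tracing attack is of this kind, with the number of candidates limited by the load.

## 2 Definitions

**Oblivious shuffling.** Users $U_1,\dots,U_n$ hold inputs from a domain with at least $n$ elements, and a server is to learn the multiset of inputs. Before any coins are tossed, the adversary corrupts the server and a set $A$ of at most $t=\tau n$ users. Corrupted parties follow the protocol. We write $m=n-t$.

**Definition 2.1.** *A shuffle protocol is $(\epsilon,\delta)$-differentially oblivious [8] if, for every $A$, all inputs $\mathbf y,\mathbf y'$ that differ by exchanging two honest entries, and every set $V$ of views,*
$$\Pr[\mathrm{VIEW}_A(\mathbf y)\in V]\le e^\epsilon\Pr[\mathrm{VIEW}_A(\mathbf y')\in V]+\delta.$$
*It is (fully) $\delta$-oblivious if this holds with $\epsilon=0$ whenever $\mathbf y'$ is obtained by permuting the honest entries of $\mathbf y$.*

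We abbreviate the first notion as $(\epsilon,\delta)$-DO. A permutation is a product of fewer than $n$ transpositions, so a $(0,\delta/n)$-DO protocol is $\delta$-oblivious.

**Onion routing protocols.** An *onion routing protocol with $\ell$ hops* gives each user a route $v_0,v_1,\dots,v_\ell$. Here $v_0$ is that user, and the relays $v_1,\dots,v_\ell$ are users, possibly repeated. The onion moves from $v_{j-1}$ to $v_j$ in round $j$ and reaches the server in round $r=\ell+1$.

The $n$ routes may have any joint distribution independent of the inputs and of $A$, and may depend on public coins. The protocol has *load $L$* if, with probability at least $1-1/n$, no user sends more than $L$ ciphertexts in total. By averaging, $\ell<L$.

We use two protocols. In both, all relays are chosen independently, and $v_j$ is uniform in a set $V_j$.

- In the *uniform protocol* of [8], every $V_j$ is the set of all users.
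- In the *layered protocol of width $w$*, the set $V_1$ contains all users, and $V_2,\dots,V_\ell$ are disjoint public sets of $w$ users each.

**The adversary's view.** As in [8], encryption is ideal and links between honest users are unobserved. Cut the path of each honest user's onion at every honest relay. A resulting *piece* is *hidden* if it is a single link with both ends honest, and *visible* otherwise. Each onion has one *final* piece, which ends at the server and carries the input.

The view consists of the multiset of visible pieces with their round numbers, the public coins, and the corrupted users' routes and inputs.

**Parameters.** Asymptotic statements refer to the following *standard regime*. The fraction $\tau\in(0,1)$ is fixed, $n\to\infty$, $\delta\to0$, and
$$C\ln(n/\delta)\le L\le n^{o(1)}$$
for a large enough constant $C=C(\tau)$. We put $\sigma=\ln(1/\delta)$, $k=\log_L n$, and $H=H(\sigma,k)$. Note that $k\to\infty$ and
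$$\sigma/\ln(1/\tau)\le H\le\sigma/\ln(1/\lambda).$$

**Routes without hidden links.** Write 1 for an honest relay and 0 for a corrupted one. Call a string *sparse* if every 1 is immediately preceded by a 0. For $\ell$ independent bits, each equal to 1 with probability $p$, the probability of a sparse string with $h$ ones is
$$Q_h=\binom{\ell-h}{h}p^h\tau^{\ell-h}.$$
Let $Q(\ell,K)=\sum_{h\le K}Q_h$ and $G_\ell(z)=\sum_hQ_hz^h$. We have $G_0=1$, $G_1=\tau$, and $G_\ell=\tau G_{\ell-1}+p\tau zG_{\ell-2}$. Induction gives
$$\tau\lambda(z)^\ell\le G_\ell(z)\le\lambda(z)^\ell,\qquad\text{and hence}\qquad Q(\ell,K)\le\lambda(z)^\ell z^{-K}.\tag{1}$$

## 3 Shuffling with Fewer Hops

We begin with explicit bounds that need no public coins.

**Theorem 3.1.** *Let $\ell,m,N\ge2$, let $0<\theta\le1$, and put $\beta=\Pr[1+\mathrm{Bin}(m-2,p)<N]$.*

*(a) Suppose $\kappa=2^{1-\theta}(p^2N)^{-\theta}\le1$, and let $\rho$ be the positive root of $x^2=\tau x+p\tau+p^2\kappa$. The uniform protocol is $(0,\delta)$-DO for*
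$$\delta=\tfrac32\left(2n^\theta\rho^{\ell-2}\right)^{1/(1+\theta)}+\beta.$$

*(b) Let $w=\lfloor n/(\ell-1)\rfloor\ge1$. Suppose $\kappa=2^{1-\theta}(w/N)^\theta\le1$ and $\bar\tau=t/(w(\ell-1))\le1$, and let $\rho=\bar\tau+(1-\bar\tau)\kappa$. For any fixed layers of width $w$, the layered protocol is $(0,\delta)$-DO for*
$$\delta=\tfrac32\left(2n^\theta\rho^{\ell-1}\right)^{1/(1+\theta)}+\beta.$$

**Overview of the proof.** Honest users whose first link is hidden are perfectly shuffled among themselves, so we may pretend that they all hold the same input. Only one distinguished onion then needs to be followed at a time. Its posterior location evolves by averaging over random sets.

An onion that is not mixed contributes the same fraction to every moment of this posterior. Passing from a second moment to statistical distance takes a square root, and so loses half of the exponent. A moment of order $q=1+\theta$ loses almost nothing for small $\theta$, and averaging over a large set still contracts it.

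### 3.1 Notation and Preliminaries

Suppose the exchanged inputs belong to $U_1$ and $U_2$. Corrupting further users only enlarges the view, so we assume $|A|=t$. A *helper* is an honest user, other than $U_1$ and $U_2$, whose first relay is honest. Let $M$ be one more than the number of helpers, so that $\Pr[M<N]=\beta$.

**The lane process.** Take $M$ routes, called *lanes*, with fixed senders and first relays. For $2\le j\le\ell$, the relay $v_{i,j}$ of lane $i$ is independent and uniform in $V_j$. Let $S_j$ be the set of lanes whose $j$th relay is honest, and let $I_j=S_{j-1}\cap S_j$.

Starting from $f_1\in\mathbb R^M$, we obtain $f_j$ from $f_{j-1}$ in two steps.

1. *Link step.* Replace the entries in $I_j$ by their average.
2. *Relay step.* For each honest user $u$, replace the entries in $\{i:v_{i,j}=u\}$ by their average.

We may also choose to omit either kind of step throughout.

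### 3.2 Step 1: Reducing to a Single Onion

**Lemma 3.2.** *Condition on the layers and on a nonempty set of helpers. The statistical distance between the views on $\mathbf y$ and $\mathbf y'$ is at most $\frac32\max\mathbb E\|f_\ell\|_1$. The maximum is over starting vectors $f_1=e_i-e_{i'}$, and over first relays of which at least $M-2$ are honest.*

*Proof.* The helpers' relay sequences are i.i.d., and their first links are hidden. Permuting their inputs therefore does not change the distribution of the view. So the view can be generated by giving all helpers a new symbol $\star$, and afterwards writing their true inputs on the $\star$-pieces in random order. This post-processing is the same for $\mathbf y$ and $\mathbf y'$. We may thus assume that all helpers hold $\star$.

Let $U_3$ be a helper. Change the inputs of $(U_1,U_2,U_3)$ in three moves:
$$(a,b,\star)\to(\star,b,a)\to(b,\star,a)\to(b,a,\star).$$
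In each move, call the two users whose inputs change, together with the helpers other than $U_3$, *active*. There are $M$ active users, and exactly one holds a value other than $\star$. Fix all inactive routes and all first relays. It suffices to bound the cost of one move by $\frac12\mathbb E\|f_\ell\|_1$.

Generate the active routes from the lanes as follows. Put each active onion on its own lane. For $j=2,\dots,\ell$:

- permute the onions on $I_j$ uniformly;
- give the onion now on lane $i$ the relay $v_{i,j}$;
- permute uniformly the onions on the lanes at each honest relay.

Omit the permutations that correspond to omitted steps.

Given $S_j$, the relays of the lanes in $I_j$ are i.i.d., so the first permutation preserves their distribution. Given the past, the onions' $j$th relays are therefore independent and uniform in $V_j$, as required.

An onion changes lanes only on a hidden link or at an honest relay. Hence the visible pieces of the routes are exactly those of the lanes. The view is thus a fixed function of the lanes and of the final lane of the distinguished onion.

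Given the lanes, the distribution of that onion's position evolves by the averaging steps above. The move changes only its starting lane, from $i$ to $i'$. The distance is therefore at most $\frac12\mathbb E\|f_\ell\|_1$. ∎

### 3.3 Step 2: Contracting a Fractional Moment

Let $q=1+\theta$. Write $\bar f_B$ for the average of $f$ over $B$, with $\bar f_\emptyset=0$.

**Lemma 3.3.** *Let $f\in\mathbb R^M$ sum to zero, and let $B$ contain each index independently with probability $\alpha$. Then*
$$\mathbb E\big[|B|\,|\bar f_B|^q\big]\le 2^{1-\theta}(\alpha M)^{-\theta}\cdot\alpha\|f\|_q^q.$$

*Proof.* Condition on $|B|=b\ge1$. A convex function of a sample sum has no larger expectation without replacement than with replacement [9, Theorem 4]. We may therefore replace $\sum_{i\in B}f(i)$ by a sum of $b$ independent uniform entries of $f$.

For that sum we use the inequality of von Bahr and Esseen [2], in the following form. The map $x\mapsto\mathrm{sgn}(x)|x|^\theta$ is $\theta$-Hölder with constant $2^{1-\theta}$. Integrating gives
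$$|a+x|^q\le|a|^q+q\,\mathrm{sgn}(a)|a|^\theta x+2^{1-\theta}|x|^q.$$
The summands have mean zero, so by induction the $q$th absolute moment of their sum is at most $2^{1-\theta}b\|f\|_q^q/M$.

Multiplying by $b^{1-q}$ gives $2^{1-\theta}b^{1-\theta}\|f\|_q^q/M$. The lemma follows from Jensen's inequality and $\mathbb E|B|=\alpha M$. ∎

**Lemma 3.4.** *Let $F$ be a convex, symmetric function of the entries of a vector on a set $S$. Averaging the entries on a subset of $S$ does not increase $F$.*

*Proof.* The averaged vector is a convex combination of permutations of the original. ∎

### 3.4 Putting it all Together

We now prove Theorem 3.1. Assume $M\ge N$ and let $s_j=\mathbb E\|f_j\|_q^q$, so $s_1=2$. Every $f_j$ sums to zero. By the inequalities of Hölder and Jensen,
$$\mathbb E\|f_\ell\|_1\le(n^\theta s_\ell)^{1/q}.$$
In view of Lemma 3.2, it remains to bound $s_\ell$.

**The uniform protocol.** Use link steps only. For $j\ge3$, split the lanes into three groups.

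Lanes outside $S_j$ keep their entries at hop $j$, and contribute $\tau s_{j-1}$. Lanes in $S_j\setminus S_{j-1}$ keep their entries at hops $j-1$ and $j$, and contribute $p\tau s_{j-2}$.

The remaining lanes form $I_j$. Given the first $j-1$ hops, their expected contribution is a convex, symmetric function of $f_{j-1}$ on $S_{j-1}$. Since $I_{j-1}\subseteq S_{j-1}$, Lemma 3.4 bounds it by the same function of $f_{j-2}$. Now $I_j$ is independent of $f_{j-2}$ and contains each lane independently with probability $p^2$. Lemma 3.3 therefore gives
$$s_j\le\tau s_{j-1}+(p\tau+p^2\kappa)s_{j-2}.$$
As $s_2\le s_1=2$ and $\rho\le1$, we get $s_\ell\le2\rho^{\ell-2}$.

**The layered protocol.** Use relay steps only. Let $\tau_j$ be the corrupted fraction of $V_j$. Lanes at corrupted relays contribute $\tau_js_{j-1}$. Applying Lemma 3.3 with $\alpha=1/w$ to each of the $(1-\tau_j)w$ honest relays gives
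$$s_j\le\big(\tau_j+(1-\tau_j)\kappa\big)s_{j-1}.$$
The $\tau_j$ have average at most $\bar\tau$. By the AM–GM inequality, $s_\ell\le2\rho^{\ell-1}$, however the corruptions are spread over the layers. This proves Theorem 3.1. ∎

**Corollary 3.5.** *In the standard regime, the following protocols have load $L$ and the stated security.*

*(a) The uniform protocol with $(1+o(1))\log_{1/\lambda}(1/\delta)$ hops is $(0,\delta)$-DO.*

*(b) The layered protocol of Theorem 3.1(b) with $(1+o(1))\log_{1/\tau}(n/\delta)$ hops is $\delta$-oblivious.*

*Proof.* Take $N=\lceil p^2n/2\rceil$, so that $\beta=e^{-\Omega(n)}=o(\delta/n)$.

For (a), choose $\theta$ with $n^\theta=\min\{\ell,\ln n\}$. Then $\theta,\kappa\to0$, and the error is $(\lambda+o(1))^\ell+\beta$.

For (b), choose $\theta=(\ln\ell)^{-1/2}$. Since $w/N=O(1/\ell)$, again $\kappa\to0$. The error for one transposition is $n^{o(1)}(\tau+o(1))^\ell+\beta$, and we multiply it by $n$.

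Both protocols have load $O(\ell+\log n)$ by a Chernoff bound. ∎

### 3.5 Generalizing to Arbitrary Load

An onion can escape the adversary in two ways. It can cross one hidden link, or it can visit about $\log_L n$ honest relays that each mix about $L$ onions. The next theorem uses both.

**Theorem 3.6.** *Fix $0<\eta\le1$. In the standard regime, take the layered protocol with $\ell=\lceil(1+\eta)H\rceil$ and $w=\lceil8n/L\rceil$, with layers chosen uniformly by public coins. For large $n$, it has load $L$ and is $(0,\delta)$-DO.*

The proof is in Appendix A.

## 4 The Optimal Number of Hops

No choice of routes does asymptotically better.

**Theorem 4.1.** *In the standard regime, the least number of hops of an onion routing protocol with load $L$ is:*

*(a) $(1+o(1))\,H(\ln(1/\delta),\log_Ln)$ for $(\epsilon,\delta)$-differential obliviousness, whenever $0\le\epsilon=o(\log n)$;*

*(b) $(1+o(1))\log_{1/\tau}(n/\delta)$ for $\delta$-obliviousness.*

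Our attacks choose $A$ as a uniform $t$-subset, either of all users or of those other than $U_1$. Definition 2.1 holds for every $A$, so its inequality may be averaged over this choice. It also holds for randomized tests of the view.

Since $\ell=n^{o(1)}$, any $O(\ell)$ eligible users take given statuses with $1\pm o(1)$ times the probability under independent corruption. Let $\mathbf y^j$ be the input in which $U_j$ holds 1 and everyone else holds 0.

### 4.1 Exposing a Route

A route may return to its sender, so it need not be possible to corrupt all of it. We use the part after the sender's last appearance.

**Lemma 4.2.** *Consider a protocol with $\ell$ hops and load $L=n^{o(1)}$, and let $n$ be large.*

*(a) If it is $(\epsilon,\delta)$-DO with $\epsilon=o(\log n)$, then $\delta\ge(1-o(1))\tau^\ell$.*

*(b) If it is $\delta$-oblivious, then $\delta\ge\frac p3\min\{1,D\tau^\ell\}$, where $D=\lceil n/((\ell+1)L)\rceil$.*

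*Proof.* Fix $\gamma\le\tau^\ell$. The adversary independently *marks* each final piece with probability $\gamma\tau^{-b}$, where $b$ is the number of distinct corrupted users on it. Let $E_{j,i}$ be the event that $U_j$ is honest and its final piece starts at $U_i$ and is marked.

Fix the routes. The event $E_{j,i}$ requires that $U_i$ be honest and lie on the route of $U_j$, and that all users after its last appearance be corrupted. For $j=i$, these conditions and the mark also suffice. So, given that $U_i$ is honest, $E_{j,i}$ has probability at most $(1+o(1))\gamma$, and $E_{i,i}$ has probability $(1\pm o(1))\gamma$.

(a) Keep $U_1$ honest and take $\gamma=\tau^\ell$. Test whether a marked final piece starting at $U_1$ carries a 1. On input $\mathbf y^j$ this is the event $E_{j,1}$. The expected number of routes through $U_1$ is at most $L+1$. Averaging Definition 2.1 over honest $j\ne1$ and over $A$ gives
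$$(1-o(1))\gamma\le(1+o(1))\,e^\epsilon\,\frac{(L+1)\gamma}{m-1}+\delta.$$
The first term on the right is $o(\gamma)$.

(b) Choose $A$ among all users and take $\gamma=\min\{\tau^\ell,1/D\}$. Test whether, for some $i$, a marked final piece starting at $U_i$ carries the value $i$.

Suppose first that each $U_i$ holds $i$. When the load bound holds, each route meets at most $(\ell+1)L$ routes, counting itself. We can then greedily choose $D$ pairwise disjoint routes. Their events $E_{i,i}$ have probability $(1\pm o(1))p\gamma$, and each pair has probability at most $(1+o(1))(p\gamma)^2$. By Bonferroni's inequality, the test accepts with probability at least $(\frac12-o(1))pD\gamma$.

Now permute the honest inputs uniformly. Each route contains at most $\ell+1$ users, so the test accepts with probability at most
$$\frac1m\sum_{i,j}\Pr[E_{j,i}]=O(\ell\gamma)=o(D\gamma).$$
The two acceptance probabilities differ by at most $\delta$. ∎

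### 4.2 Tracing Through Honest Relays

**Lemma 4.3.** *If a protocol with $\ell$ hops and load $L=n^{o(1)}$ is $(\epsilon,\delta)$-DO, then for every integer $K\ge0$,*
$$\delta\ge(1-o(1))\,Q(\ell,K)-\frac{e^\epsilon L^{K+1}}{m-1}.$$

*Proof.* Keep $U_1$ honest. Draw an arc from $u$ to $u'$ for every visible piece between honest users $u$ and $u'$. Call a final piece *reachable* if it starts at a user within directed distance $K$ of $U_1$. When the load bound holds, at most $L^{K+1}$ final pieces are reachable.

Let $\Lambda$ be the set of owners of the reachable final pieces, or the empty set if there are more than $L^{K+1}$ of them. It depends only on the routes and on $A$.

Test whether at most $L^{K+1}$ final pieces are reachable and one of them carries a 1. On input $\mathbf y^j$ this is the event $U_j\in\Lambda$. Averaging over honest $j\ne1$ gives
$$\Pr[U_1\in\Lambda]\le e^\epsilon L^{K+1}/(m-1)+\delta.$$

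To bound the left side from below, fix routes that obey the load bound. Walk along the route of $U_1$, starting at the last appearance of $U_1$. Expose the status of each user when it is first met. On meeting an honest user, jump to its last appearance.

At most $\ell$ statuses are exposed. Pad them to length $\ell$ by exposing other users. The resulting string is a sample without replacement, so it is sparse with at most $K$ ones with probability $(1\pm o(1))Q(\ell,K)$.

Suppose this happens. Whenever the walk leaves an honest user, the next party is the server, a previously exposed user, or the next user to be exposed. In the second case it is corrupted, because honest users are never met again after the jump. In the third case it is corrupted because the string is sparse.

The walk thus follows at most $K$ arcs and then the final piece of $U_1$. Hence $U_1\in\Lambda$. ∎

### 4.3 Proof of Theorem 4.1

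The upper bounds are Theorem 3.6 and Corollary 3.5(b). The lower bound in (b) follows from Lemma 4.2(b), since $\delta\to0$ and $D=n^{1-o(1)}$.

For (a), fix $0<\eta<1$ and suppose that $\ell\le(1-\eta)H$. We derive a contradiction for large $n$.

**The case $\delta<n^{-\eta/4}$.** Here $k=o(\sigma)$. Letting $z\to0$ slowly shows that $H=(1+o(1))\sigma/\ln(1/\tau)$. Thus $\tau^\ell\ge\delta^{1-\eta/2}$, contradicting Lemma 4.2(a).

**The case $\delta\ge n^{-\eta/4}$.** The definition of $H$ and (1) give, for all $0<z\le1$,
$$G_\ell(z)\,z^{-(1-\eta)k}\ge\tau\delta^{1-\eta}.\tag{2}$$
Let $P_z$ be the distribution on $h$ with probabilities $Q_hz^h/G_\ell(z)$.

The polynomial $\sum_h\binom{\ell-h}{h}x^h$ counts matchings in a path. Its roots are the negative reals $-1/(4\cos^2(j\pi/(\ell+1)))$ for $1\le j\le\ell/2$. So $P_z$ is the law of a sum of independent Bernoulli variables, and its variance is at most its mean. The mean is continuous in $z$ and tends to 0 as $z\to0$.

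Put $K=\lfloor(1-\eta/2)k\rfloor$, and recall that $k\to\infty$. If $P_1$ has mean at most $(1-3\eta/4)k$, Chebyshev's inequality gives $Q(\ell,K)\ge(1-o(1))G_\ell(1)$.

Otherwise choose $z$ so that $P_z$ has mean exactly $(1-3\eta/4)k$. Then $P_z$ puts mass $1-o(1)$ on $[(1-\eta)k,K]$, so
$$Q(\ell,K)\ge(1-o(1))\,G_\ell(z)\,z^{-(1-\eta)k}.$$

Either way, (2) and Lemma 4.3 give
$$\delta\ge(\tau-o(1))\,\delta^{1-\eta}-n^{-\eta/2+o(1)}.$$
The last term is $o(\delta)$, so this is impossible as $\delta\to0$. ∎

**Corollary 4.4.** *In the standard regime, the uniform protocol achieves differential obliviousness with an asymptotically optimal number of hops whenever*
$$\ln(1/\delta)\le\frac{2\lambda-\tau}{\lambda-\tau}\,\ln(1/\lambda)\,\log_Ln.$$

*Proof.* The derivative of $\ln\lambda(z)$ with respect to $\ln z$ is $(\lambda(z)-\tau)/(2\lambda(z)-\tau)$, which increases with $z$. Hence
$$\ln(1/\lambda(z))\le\ln(1/\lambda)+\frac{\lambda-\tau}{2\lambda-\tau}\ln(1/z).$$
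Under the hypothesis, the infimum defining $H$ is therefore attained at $z=1$. Now compare Corollary 3.5(a) with Theorem 4.1(a). ∎

For smaller $\delta$ we do not determine the exact number of hops that the uniform protocol itself needs.

### 4.4 Concrete Performance Estimates

Take $n=10^6$, $t=\lfloor n/3\rfloor$, $\epsilon=0$, and error $2^{-41}$. Following [8], an onion with $j$ layers has $384+276(j-1)$ bits.

We apply Theorem 3.1 with $N=0.4n$, for which Hoeffding's inequality gives $\beta\le e^{-n/200}$. For full obliviousness we multiply the error by $n$.

| Protocol | Guarantee | $\theta$ | $\rho\le$ | Rounds | Average per user |
|---|---|---|---|---|---|
| Uniform, analysis of [8] | differential | – | – | 171 | 497KB |
| Uniform | differential | 0.3 | 0.6856 | 116 | 231KB |
| Uniform | full | 0.3 | 0.6856 | 163 | 453KB |
| Layered | differential | 0.8 | 0.3879 | 70 | 85KB |
| Layered | full | 0.8 | 0.3766 | 93 | 149KB |

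At these parameters, the 171-round protocol of [8] is already fully oblivious. The 70-round layered protocol also improves on the 82 rounds that [8] report for $\epsilon=1$. Users in the earliest layers handle the longest onions, and send about twice the average.

The leading terms $\log_3(1/\delta)$ and $\log_3(n/\delta)$ are about 26 and 38 here. The lower-order terms in our upper bounds are thus still large at this size, and we do not claim that the entries of the table are optimal.

## References

[1] M. Ando, A. Lysyanskaya, and E. Upfal. Practical and provably secure onion routing. ICALP 2018.

[2] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36, 1965.

[3] B. Balle, J. Bell, and A. Gascón. Amplification by shuffling without shuffling. ACM CCS 2023.

[4] R. Berman, A. Fiat, and A. Ta-Shma. Provable unlinkability against traffic analysis. Financial Cryptography 2004.

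[5] D. Das, S. Meiser, E. Mohammadi, and A. Kate. Anonymity trilemma: Strong anonymity, low bandwidth overhead, low latency—choose two. IEEE S&P 2018.

[6] M. Gomułkiewicz, M. Klonowski, and M. Kutyłowski. Provable unlinkability against traffic analysis already after $O(\log(n))$ steps! ISC 2004.

[7] M. T. Goodrich and M. Mitzenmacher. Anonymous card shuffling and its applications to parallel mixnets. ICALP 2012.

[8] S. D. Gordon, J. Katz, M. Liang, and J. Xu. Spreading the privacy blanket: Differentially oblivious shuffling for differential privacy. IACR ePrint, 2021; ACNS 2022. Numerical comparisons refer to the 2021 version.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[10] P. Ingo, P. Druschel, and D. Garg. Provable mixing properties of parallel mixnets revisited. arXiv:2611.22732, 2026.

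[11] S. Langowski, S. Servan-Schreiber, and S. Devadas. Trellis: Robust and scalable metadata-private anonymous broadcast. NDSS 2023.

[12] C. Rackoff and D. R. Simon. Cryptographic defense against traffic analysis. STOC 1993.

[13] M. Zhou, E. Shi, T-H. H. Chan, and S. Maimon. A theory of composition for differential obliviousness. Eurocrypt 2023.

## A Proof of Theorem 3.6

We have $\ell=\Theta(\sigma)$. For large $C$ the layers fit among the $n$ users, and a Chernoff bound gives load $L$.

Except with probability $\exp(-n^{1/3})=o(\delta)$, every layer has corrupted fraction $\tau_j=\tau\pm n^{-1/4}$, and $M\ge p^2n/2$. Fix such layers and helpers, and fix first relays as in Lemma 3.2.

Use both kinds of steps in the lane process. Let $X_j$ be the lane of one onion after hop $j$, and let $\mu_j$ be its distribution given the lanes. Put $g_j=M\mu_j-1$, and write $\langle\cdot\rangle$ for the average over lanes. Then $g_j\ge-1$ and $\langle g_j\rangle=0$.

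By Lemma 3.2 and the triangle inequality, it suffices to show that $\mathbb E\langle|g_\ell|\rangle=o(\delta)$ for every starting lane.

Set
$$\theta=(\ln L)^{-1/2},\qquad q=1+\theta,\qquad T=\tau^{-\ell},\qquad k'=\frac{\ln M}{\ln(M/w)}.$$
Since $M/w=\Theta(L)$, we have $k'=(1+o(1))k$ and $\kappa:=2^{1-\theta}(w/M)^\theta=o(1)$.

Choose $z\in(0,1]$ with $\ell\ln(1/\lambda(z))\ge(1+\eta/2)(\sigma+k\ln(1/z))$. For large $n$,
$$\lambda(z)^\ell z^{-k'}\le\delta^{1+\eta/2}.\tag{3}$$

The factor $n^\theta$ in Theorem 3.1 may be too costly here. We avoid it by treating the mass above height $T$ separately. Let $d_j=\langle(g_j-T)_+\rangle$, which is at most 1.

**Lemma A.1.** *For $1\le j\le\ell$, we have $\mathbb E d_j=O(\ell)\,\lambda(z)^jz^{-k'}$.*

*Proof.* Call the onion *trapped* if, during hops $2,\dots,j$, it crosses no hidden link and visits at most $k'$ honest relays. Its relays are independent. Prepending a 0 to their statuses and using (1) gives
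$$\Pr[\text{trapped}]\le(1+o(1))\,Q(j,k')/\tau=O(1)\,\lambda(z)^jz^{-k'}.$$

Let $X'$ be a copy of $X$ with the same start, independent of $X$ given the lanes. By Markov's inequality,
$$\mathbb Ed_j\le\Pr[M\mu_j(X_j)>T]\le\Pr[\text{trapped}]+\frac MT\Pr[X'_j=X_j,\ X\text{ not trapped}].$$
The last event implies one of the following three.

1. *At some link step $s$, the lane of $X$ is in $I_s$ and the two copies emerge together.* Given $I_s$, this has probability at most $1/|I_s|$.

2. *At some relay step $s$, the copies are apart before and together after.* Both must be in $S_s$. Given $S_s$ and the outcome of the link step, the relays of these lanes are i.i.d. If $b$ lanes use the relay of $X$, the lane of $X'$ is among them with probability $(b-1)/(|S_s|-1)$. The copies then meet with probability $1/b$. The product is at most $1/(|S_s|-1)$.

3. *The copies never separate, cross no hidden link, and visit more than $k'$ honest relays.* Given the past, they stay together at each such visit with probability
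$$\mathbb E\left[\frac1{1+\mathrm{Bin}(M-1,1/w)}\right]\le\frac wM.$$
So this event has probability at most $(w/M)^{k'}=1/M$.

Both $|I_s|$ and $|S_s|$ stochastically dominate $\mathrm{Bin}(M-2,p^2/2)$. The first two events therefore have total probability $O(\ell/M)$. The second term in the bound on $\mathbb Ed_j$ is thus $O(\ell\tau^\ell)$, and $\tau^\ell\le\lambda(z)^jz^{-k'}$. ∎

Define
$$\psi(x)=\begin{cases}|x|^q&\text{if }|x|\le T,\\ T^q+qT^\theta(|x|-T)&\text{otherwise.}\end{cases}$$
This function is convex, at most $|x|^q$, and $2T^\theta$-Lipschitz. Let $\Psi_j=\langle\psi(g_j)\rangle$.

**Lemma A.2.** *For $2\le j\le\ell$ and large $n$,*
$$\mathbb E\Psi_j\le(\tau_j+2\kappa)\,\mathbb E\Psi_{j-1}+6T^\theta\,\mathbb Ed_{j-1}.$$

*Proof.* Condition on the first $j-1$ hops, and write $g=g_{j-1}$ and $d=d_{j-1}$. Lanes outside $S_j$ contribute $\tau_j\Psi_{j-1}$ in expectation.

Given $S_j$, the expected contribution of its lanes after the relay step is a convex, symmetric function of their entries before that step. By Lemma 3.4, omitting the link step at hop $j$ can only increase it.

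Split $g$ into the two mean-zero vectors
$$g'=\min\{g,T\}+d,\qquad g''=(g-T)_+-d.$$
For the set $B$ of lanes at an honest relay,
$$\psi(\bar g_B)\le|\bar g'_B|^q+2T^\theta|\bar g''_B|.$$
By Lemma 3.3, the first terms contribute at most $\kappa\langle|g'|^q\rangle\le2\kappa(\Psi_{j-1}+d)$ in expectation. The second terms contribute at most $2T^\theta\langle|g''|\rangle\le4T^\theta d$. Adding these and using $\kappa\le1$ proves the lemma. ∎

**Proof of Theorem 3.6.** We have $\Psi_1\le4T^\theta$ and $T^\theta=e^{o(\ell)}$. Also $\tau_j+2\kappa\le(1+o(1))\lambda(z)$, because $\lambda(z)\ge\tau$. Iterating Lemma A.2 and applying Lemma A.1 and (3) gives
$$\mathbb E\Psi_\ell\le O(\ell^2)\,e^{o(\ell)}\,\lambda(z)^\ell z^{-k'}\le\delta^{1+\eta/2-o(1)}.$$
Since $\mathbb E\langle|g_\ell|\rangle\le2\le T$, Jensen's inequality gives
$$\mathbb E\langle|g_\ell|\rangle\le(\mathbb E\Psi_\ell)^{1/q}.$$
As $q\to1$, the right side is $o(\delta)$. ∎
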